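\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ba}{\bm a}
\newcommand{\bd}{\bm d}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bs}{\bm s}
\newcommand{\nm}[1]{\Vert #1\Vert_1}
\newcommand{\toP}{\xrightarrow{P}}

\title{\textbf{Consistent DIF Estimation without Anchor Items:\\
A Proof by Two Linear Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing groups by a test or questionnaire requires separating their
difference in the latent trait from differential item functioning (DIF).
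When no item is known to be DIF-free, this can be done by choosing, among all
equivalent models, the one whose DIF effects have the smallest $L_1$ norm.
Chen, Li, Ouyang and Xu proposed this estimator under a multiple indicators,
multiple causes (MIMIC) model. They proved its consistency through the
convergence theory for minimizers of random convex functions. In this paper, we
give a simpler proof of the same theorem under the same assumptions. Two fixed
sign vectors place the error of the estimated group difference between two
explicit ratios, and both ratios tend to zero. The argument needs no uniform
convergence, no bound on or uniqueness of a minimizer, and no argmin theorem.
It also shows that the estimator inherits the convergence rate of the
maximum likelihood estimator from which it is computed.
\end{abstract}

\section{Introduction}

Scores on an instrument are comparable across groups only when its items work
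in the same way in each group \citep{millsap2012}. An item shows differential
item functioning (DIF) if respondents with equal latent trait levels answer it
differently depending on their group. Because the trait is unobserved, a shift
in its distribution can be mistaken for DIF, and some assumption is needed to
tell the two apart.

Classical procedures assume that certain items, called anchors, are known to be
DIF-free \citep{thissen1993}. Others select the anchors from the data, by
stepwise search \citep{kopf2015} or by regularization \citep{belzak2020}; see
\citet{wallin2026} for a review. \citet{chen2023} instead assume that the true
DIF effects have the minimal $L_1$ (ML1) norm among all equivalent models. They
fit the model under an arbitrary constraint and then shift the fit to minimize
this norm. Their main theorem says that if the first step is regular enough to
be consistent, then the ML1 condition makes the final estimator consistent.
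Their proof treats the second step as an M-estimation problem. It shows that
the random objective converges and that its limit has a unique minimizer, and
then appeals to the limit theory of convex functions.

This paper gives a direct proof. We compare the estimator with a single
competitor, the shift that gets the group difference exactly right. Since
$\bs^\top\bm x\le\nm{\bm x}$ for every sign vector $\bs$, this comparison yields
inequalities that are linear in the estimation error. We solve two of them,
and the theorem follows from Slutsky's theorem.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:main} states
the results and explains the argument. Section~\ref{sec:related} compares it
with earlier work and gives extensions, and Section~\ref{sec:dis} discusses its
limits. The proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:mle}, which
that proof does not use, verifies the assumption on the first step.

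\section{The MIMIC Model for DIF}\label{sec:model}

There are $N$ independent respondents and a fixed number $J$ of binary items.
Respondent $i$ has latent trait $\theta_i$ and responses $Y_{i1},\dots,Y_{iJ}$,
and belongs to the reference group ($x_i=0$) or the focal group ($x_i=1$).

\subsection{Measurement and Structural Models}

Let $F(t)=e^t/(1+e^t)$. Given $\theta_i$ and $x_i$, the responses are
independent, with
\[
P(Y_{ij}=1\mid\theta_i=\theta,x_i)=p_{ij}(\theta)=F(a_j\theta+d_j+\gamma_jx_i).
\]
Here $\gamma_j$ is the DIF effect of item $j$. The trait has the $N(0,1)$
density $\phi_0$ in the reference group and the $N(\beta,\sigma^2)$ density
$\phi_1$ in the focal group. We collect the item parameters in vectors
$\ba,\bd,\bg\in\mathbb R^J$ and write $\Xi=(\beta,\sigma^2,\ba,\bd,\bg)$. The
marginal likelihood is
\[
L(\Xi)=\prod_{i=1}^N\int\prod_{j=1}^J
p_{ij}(\theta)^{Y_{ij}}\{1-p_{ij}(\theta)\}^{1-Y_{ij}}\,
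\phi_{x_i}(\theta)\,d\theta .
\]

\subsection{Model Identifiability}

For every $c\in\mathbb R$, the likelihood is unchanged by the shift
\begin{equation}\label{eq:shift}
\Xi(c)=(\beta+c,\ \sigma^2,\ \ba,\ \bd,\ \bg-c\ba).
\end{equation}
Let $\Xi^*$ be the true parameter vector, and let $\Xi^\dagger$ be its shift
with $\gamma_1^\dagger=0$. By \eqref{eq:shift}, these two vectors share
$\sigma^2$, $\ba$ and $\bd$, and
\begin{equation}\label{eq:dagger}
\bg^*=\bg^\dagger-(\beta^*-\beta^\dagger)\ba^\dagger .
\end{equation}
Changing the signs of both $\ba$ and $\beta$ also preserves the likelihood. As
usual, the direction of the trait is therefore taken to be fixed by a
convention such as $a_1>0$.

\section{Proposed Argument}\label{sec:main}

We first recall the estimator and the theorem of \citet{chen2023}, and then
describe the two inequalities that prove it.

\subsection{Minimal $L_1$ Condition and Parameter Estimation}

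The ML1 condition is
\begin{equation}\label{eq:ML1}
\nm{\bg^*}<\nm{\bg^*-c\ba^*}\qquad\text{for all }c\neq0 .
\end{equation}
The ML1 estimator $\hat\Xi$ is computed as follows.
\begin{itemize}
\item[] \textbf{Step 1:} Let $\tilde\Xi$ maximize $L(\Xi)$ subject to
$\gamma_1=0$.
\item[] \textbf{Step 2:} Let $\hat c$ be any minimizer of
$\nm{\tilde{\bg}-c\tilde{\ba}}$ over $c\in\mathbb R$.
\item[] \textbf{Output:} $\hat\Xi=\tilde\Xi(\hat c)$, so that
$\hat\beta=\tilde\beta+\hat c$ and $\hat{\bg}=\tilde{\bg}-\hat c\,\tilde{\ba}$.
\end{itemize}

\begin{theorem}[\citealp{chen2023}, Theorem 1]\label{thm:main}
Suppose that the model constrained by $\gamma_1=0$, with true value
$\Xi^\dagger$, meets the standard regularity conditions for consistency of
maximum likelihood in Theorem 5.14 of \citet{vdv2000}. Suppose also that
\eqref{eq:ML1} holds. Then $\hat\Xi\toP\Xi^*$ as $N\to\infty$. That is,
$\hat\beta$, $\hat\sigma^2$ and all $\hat a_j$, $\hat d_j$, $\hat\gamma_j$ are
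consistent.
\end{theorem}

The result named in the hypothesis is Wald's consistency theorem.\footnote{It
concerns i.i.d.\ data and a criterion $m_\xi$, here the log-likelihood of one
respondent. Assume that $\xi\mapsto m_\xi$ is almost surely upper
semicontinuous and that $E\sup_{\xi\in U}m_\xi<\infty$ for all sufficiently
small balls $U$. Let $\Theta_0$ be the set of maximizers of $Em_\xi$. If the
sample mean of $m_\xi$ at $\tilde\xi$ is at least its value at some point of
$\Theta_0$, up to $o_P(1)$, then
$P\{\mathrm{dist}(\tilde\xi,\Theta_0)\ge\delta,\ \tilde\xi\in K\}\to0$ for every
$\delta>0$ and compact $K$.} We read this hypothesis exactly as the original
proof does: the constrained model is identified, and Wald's theorem applies to
it and gives
\begin{equation}\label{eq:step1}
\tilde\Xi\toP\Xi^\dagger .
\end{equation}
Both proofs start from \eqref{eq:step1}, and we make no other use of the
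hypothesis.

\subsection{Two Linear Inequalities}

One of the candidates in Step 2 is $c=\beta^*-\tilde\beta$, which would
estimate $\beta^*$ without error. Its DIF vector is
\begin{equation}\label{eq:bar}
\bar{\bg}=\tilde{\bg}-(\beta^*-\tilde\beta)\tilde{\ba}.
\end{equation}
Next, fix $\epsilon>0$ so small that $\epsilon|a_j^*|<|\gamma_j^*|$ whenever
$\gamma_j^*\ne0$, and put
\begin{equation}\label{eq:s}
\bs_+=\sgn(\bg^*+\epsilon\ba^*),\qquad \bs_-=\sgn(\bg^*-\epsilon\ba^*),
\end{equation}
where signs are taken entrywise and $\sgn(0)=0$. These non-random vectors are
the sign patterns of the true DIF effects after a small shift in either
direction. In Appendix~\ref{app:proof} we show that
\begin{equation}\label{eq:squeeze}
\frac{\bs_+^\top\bar{\bg}-\nm{\bar{\bg}}}{\bs_+^\top\tilde{\ba}}
\ \le\ \hat\beta-\beta^*\ \le\
\frac{\bs_-^\top\bar{\bg}-\nm{\bar{\bg}}}{\bs_-^\top\tilde{\ba}}
\qquad\text{whenever }\ \bs_+^\top\tilde{\ba}>0>\bs_-^\top\tilde{\ba}.
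\end{equation}
The numerators tend to zero, and the ML1 condition gives the denominators
non-zero limits of the required signs.

For illustration, take the ten-item example of \citet{chen2023}, in which all
$a_j^*=1$ and $\bg^*=(0,\dots,0,1,1)^\top$. Then $\bs_+=(1,\dots,1)^\top$ and
$\bs_-=(-1,\dots,-1,1,1)^\top$, and the denominators tend to $10$ and $-6$.

Statement \eqref{eq:squeeze} is deterministic, so it also gives a rate of
convergence.

\begin{corollary}\label{cor:rate}
Suppose that \eqref{eq:ML1} holds. Then
$\kappa=\min\{\bs_+^\top\ba^*,-\bs_-^\top\ba^*\}$ is positive, and whenever
$\nm{\tilde\Xi-\Xi^\dagger}\le\kappa/2$,
\[
|\hat\beta-\beta^*|\le\frac4\kappa\nm{\bar{\bg}-\bg^*}
\qquad\text{and}\qquad
\nm{\hat\Xi-\Xi^*}\le C\nm{\tilde\Xi-\Xi^\dagger},
\]
where $C$ depends only on $\Xi^*$ and $\Xi^\dagger$. In particular, $\hat\Xi$
is $\sqrt N$-consistent, or strongly consistent, whenever $\tilde\Xi$ is.
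\end{corollary}

\section{Related Works and Extensions}\label{sec:related}

\subsection{Related Works}

The model, the ML1 condition, the estimator and Theorem~\ref{thm:main} are all
due to \citet{chen2023}. Starting from \eqref{eq:step1}, their proof bounds the
minimizer of the limiting objective, proves its uniqueness by contradiction,
and estimates the distance between the sample and limiting objectives. It then
relies on two general facts: pointwise convergence of convex functions is
uniform on compact sets, and their minimizers converge when the limit has only
one. Statements of these facts can be found in
\citet[Theorem 10.8]{rockafellar1970} and \citet[Theorem 2.7]{newey1994}. The
present proof has none of these three steps and uses neither fact.

The convexity route can itself be shortened by the localization argument of
\citet[Lemma 2]{hjort1993}. In one dimension, this argument fixes a tolerance,
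compares the objective at the center and ends of the corresponding interval,
and uses convexity to exclude minimizers outside it. Our proof dispenses with
the localization too. It solves for the error, so that one formula gives both
consistency and the rate.

The use of sign vectors is borrowed from sparse recovery, where subgradients of
the $L_1$ norm serve as dual certificates \citep{fuchs2004,candes2005} and are
known to give error bounds linear in the noise \citep{grasmair2011}. Moreover,
when no $a_j^*$ is zero, the inequalities
$\bs_+^\top\ba^*>0>\bs_-^\top\ba^*$ are those in Proposition 1 of
\citet{chen2023}. There they are obtained from one-sided derivatives and are
used to interpret the ML1 condition, not to prove consistency. We derive them
in one line, with zero slopes allowed. Our contribution is the observation that
they prove the theorem at once when combined with the competitor
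\eqref{eq:bar}.

Similar two-step estimators have been shown to be consistent for factor
rotation \citep{liu2023}, for generalized factor models with covariates
\citep{ouyang2024}, and for many groups without a reference group
\citep{ouyang2025}. These results concern other models, and we have not
compared our argument with the proofs in their supplements.

\subsection{Extensions}

The proof does not use the form of the likelihood. It therefore covers the
following settings, given any consistent estimator in Step 1.

\paragraph{Several groups or covariates.} With $K$ focal groups or covariates,
there is a pair $(\beta_k,\bg_k)$ and a separate shift
$(\beta_k+c_k,\bg_k-c_k\ba)$ for each $k$. If each $\bg_k^*$ satisfies
\eqref{eq:ML1}, the proof applies to each $k$ in turn.

\paragraph{Ordinal responses.} In the generalized partial credit model, the
shift sends the effect $\gamma_{jk}$ of item $j$ and category $k$ to
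$\gamma_{jk}-ca_j$. The proof applies after stacking the $\gamma_{jk}$ into
$\bg$ and repeating each $a_j$ accordingly in $\ba$.

\paragraph{Inexact minimization.} If Step 2 attains its minimum only to within
$\delta_N$, then $\delta_N$ is subtracted from both numerators in
\eqref{eq:squeeze}. Consistency is retained when $\delta_N=o_P(1)$.

\section{Discussion}\label{sec:dis}

This paper derives the consistency of the ML1 estimator from two linear
inequalities. The same inequalities measure the strength of the ML1 condition
by one number, $\kappa$, and show that Step 2 loses nothing in the rate of
convergence.

The argument has some limitations. First, it bounds the error but does not give
its distribution, so it does not address the coverage of the Monte Carlo
intervals of \citet{chen2023}. Second, it depends on linear lower bounds for
the $L_1$ norm and does not carry over directly to $L_p$ criteria with $p<1$.
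Finally, two sign vectors suffice because each shift is a scalar. A
multidimensional trait would call for more of them.

\appendix
\numberwithin{equation}{section}
\bigskip
\noindent{\Large Appendix}

\section{Proofs of the Theorem and Corollary}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vectors $\bs_\pm$ in \eqref{eq:s} agree with $\sgn(\bg^*)$ wherever
$\gamma_j^*\ne0$. Together with \eqref{eq:ML1}, this gives
\begin{equation}\label{eq:signs}
\bs_\pm^\top\bg^*=\nm{\bg^*}
\qquad\text{and}\qquad
\pm\epsilon\,\bs_\pm^\top\ba^*=\nm{\bg^*\pm\epsilon\ba^*}-\nm{\bg^*}>0 .
\end{equation}
By \eqref{eq:bar}, $\hat{\bg}=\bar{\bg}-(\hat\beta-\beta^*)\tilde{\ba}$. By Step
2, $\bs_\pm^\top\hat{\bg}\le\nm{\hat{\bg}}\le\nm{\bar{\bg}}$. Hence
\[
(\hat\beta-\beta^*)\,\bs_\pm^\top\tilde{\ba}
=\bs_\pm^\top\bar{\bg}-\bs_\pm^\top\hat{\bg}
\ \ge\ \bs_\pm^\top\bar{\bg}-\nm{\bar{\bg}},
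\]
and dividing by $\bs_\pm^\top\tilde{\ba}$ proves \eqref{eq:squeeze}.

By \eqref{eq:step1} and \eqref{eq:dagger}, $\tilde{\ba}\toP\ba^*$ and
$\bar{\bg}\toP\bg^*$. So by \eqref{eq:signs}, the condition in
\eqref{eq:squeeze} holds with probability tending to one, and both ratios tend
to zero in probability. Thus $\hat\beta\toP\beta^*$, and then
$\hat{\bg}=\bar{\bg}-(\hat\beta-\beta^*)\tilde{\ba}\toP\bg^*$. The estimates of
$\sigma^2$, $\ba$ and $\bd$ are those of Step 1, which are consistent by
\eqref{eq:step1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \eqref{eq:signs}, $\kappa>0$. Since $\nm{\tilde{\ba}-\ba^*}\le\kappa/2$, we
have $\pm\bs_\pm^\top\tilde{\ba}\ge\kappa/2$. Also by \eqref{eq:signs},
\[
0\le\nm{\bar{\bg}}-\bs_\pm^\top\bar{\bg}
=\nm{\bar{\bg}}-\nm{\bg^*}-\bs_\pm^\top(\bar{\bg}-\bg^*)
\le2\nm{\bar{\bg}-\bg^*}.
\]
The first bound now follows from \eqref{eq:squeeze}. The vector $\bar{\bg}$ is a
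polynomial in $\tilde\Xi$ that equals $\bg^*$ at $\Xi^\dagger$. On the ball
$\nm{\tilde\Xi-\Xi^\dagger}\le\kappa/2$, this polynomial is Lipschitz and
$\tilde{\ba}$ is bounded. The second bound therefore follows from the first and
from $\hat{\bg}-\bg^*=(\bar{\bg}-\bg^*)-(\hat\beta-\beta^*)\tilde{\ba}$.
\end{proof}

\section{Consistency of $\tilde\Xi$}\label{app:mle}

The proof of Theorem~\ref{thm:main} is complete at this point. However, to
obtain \eqref{eq:step1} from Wald's theorem in an application, one must know
that the model is identified and that the estimator does not leave every
compact set. The following supplement establishes \eqref{eq:step1} directly.
For identification itself, \citet{chen2023} refer to \citet{sanmartin2016}, and
we claim no novelty for that part.

\begin{prop}\label{prop:mle}
Suppose that $a_1^*>0$, that at least three $a_j^*$ are non-zero, and that both
group proportions are eventually bounded away from zero. Let $\tilde\Xi$
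satisfy $\tilde\gamma_1=0$, $\tilde a_1>0$, $\tilde\sigma>0$ and
$\log L(\tilde\Xi)\ge\log L(\Xi^\dagger)-1$. Then $\tilde\Xi\to\Xi^\dagger$
almost surely.
\end{prop}

\begin{proof}
\emph{Reduction to one group.} For group $x$, of size $N_x$, let $q_x$,
$\tilde p_x$ and $p_x$ be the empirical, fitted and true distributions on
$\{0,1\}^J$. Almost surely $q_x\to p_x$, and all entries of $p_x$ are positive.
In terms of Kullback--Leibler divergence, the likelihood inequality gives
\[
\sum_{x}N_x\KL(q_x\,\Vert\,\tilde p_x)
\le1+\sum_{x}N_x\KL(q_x\,\Vert\,p_x)=o(N).
\]
Pinsker's inequality $\nm{q-p}^2\le2\KL(q\,\Vert\,p)$ then yields
$\tilde p_x\to p_x$ almost surely.

In either group, the response curves can be written as $F(u_jZ+v_j)$ with
$Z\sim N(0,1)$. Here $(\bm u,\bm v)$ is $(\ba,\bd)$ in the reference group and
$(\sigma\ba,\bd+\bg+\beta\ba)$ in the focal group. When $\gamma_1=0$ and
$a_1>0$, $\Xi$ is a continuous function of these two pairs, because item 1
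determines $\sigma$ and $\beta$. It thus suffices to fix a group and a sample
path with $\tilde p_x\to p_x$, and to show that every subsequence of the fitted
values $(\tilde{\bm u},\tilde{\bm v})$ has a further subsequence tending to the
true $(\bm u,\bm v)$. Write $f_j(z)=F(u_jz+v_j)$, and let $E$ denote
expectation over $Z$.

\emph{Limiting curves.} Pass to a subsequence with
$\tilde u_j\to w_j\in[-\infty,\infty]$ for all $j$. The fitted mean of item $j$
tends to $Ef_j\in(0,1)$. Hence $\tilde v_j$ is bounded if $w_j$ is finite, and
$\tilde v_j/\tilde u_j$ is eventually bounded otherwise. Along a further
subsequence these quantities converge, and the fitted curve tends almost
everywhere to a function $g_j$. This is a logistic curve of slope $w_j$ if
$w_j$ is finite. It is the indicator of a half-line if $w_j=\pm\infty$,
increasing or decreasing according to the sign. By dominated convergence,
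\begin{equation}\label{eq:moments}
Eg_j=Ef_j,\qquad E(g_jg_k)=E(f_jf_k)\quad(j\ne k).
\end{equation}
If $w_j=u_j$, the first equation forces equal intercepts, so that $g_j=f_j$ and
$\tilde v_j\to v_j$. It remains to show that $w_j=u_j$ for all $j$.

\emph{Signs of the slopes.} With $Z'$ an independent copy of $Z$, the
covariance of $g_j(Z)$ and $g_k(Z)$ is
$\frac12E[\{g_j(Z)-g_j(Z')\}\{g_k(Z)-g_k(Z')\}]$. By monotonicity, its sign is
$\sgn(w_j)\sgn(w_k)$. The same reasoning applies to $f_j$ and $f_k$, so
\eqref{eq:moments} gives $\sgn(w_j)\sgn(w_k)=\sgn(u_j)\sgn(u_k)$ for $j\neq k$.
Since $w_1\ge0$, $u_1>0$ and some other $u_k$ is non-zero, we get $w_1>0$ and
then $\sgn(w_j)=\sgn(u_j)$ for all $j$. This settles the items with $u_j=0$,
which we discard. Replacing $(f_j,g_j)$ by $(1-f_j,1-g_j)$ preserves
\eqref{eq:moments}, so we may assume that all remaining $u_j$ and $w_j$ are
positive.

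\emph{Sizes of the slopes.} If $w_j\ne u_j$, then $g_j-f_j$ changes sign at a
single point $z_j$, upwards if $w_j>u_j$ and downwards if $w_j<u_j$. For any
bounded, strictly increasing $\psi$, it follows that
\[
E\{(g_j-f_j)\psi\}=E[(g_j-f_j)\{\psi-\psi(z_j)\}]
\]
has sign $e_j=\sgn(w_j-u_j)$. The left side also has sign $e_j$ when $w_j=u_j$,
since then $g_j=f_j$. Each $g_j+f_j$ is bounded and strictly increasing, and by
\eqref{eq:moments},
\[
E\{(g_j-f_j)(g_k+f_k)\}+E\{(g_k-f_k)(g_j+f_j)\}=2E(g_jg_k-f_jf_k)=0
\qquad(j\ne k).
\]
Hence $e_j=-e_k$ for all distinct remaining items. Each remaining item $j$
belongs to a triple $j,k,l$ of such items, and so $e_j=-e_k=e_l=-e_j$.
Therefore $e_j=0$, that is, $w_j=u_j$.
\end{proof}

\end{document}
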